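# Near-Optimal Compositional Safety Controllers over Fixed Horizons for Planar Networks of POMDPs with Noisy State Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much safety is lost when a network of $N$ continuous-space POMDPs is controlled cluster by cluster. We fix the horizon and consider Lipschitz subsystems with compact state sets and independent noises, whose sensors return a bi-Lipschitz image of the local state in Gaussian noise. Safety is measured by the fraction of subsystems that are unsafe at the same time.

For planar interconnection graphs of bounded degree, every noise level and every tolerance $\varepsilon$, we prove that there is a threshold $\theta^*$ with two properties. Non-communicating clusters of size independent of $N$ keep the unsafe fraction below $\theta^*+\varepsilon$, except with probability exponentially small in $N$. Every centralized controller has only an exponentially small probability of keeping the fraction in the $\varepsilon$-enlarged unsafe sets below $\theta^*-\varepsilon$. No small-gain, weak-coupling or filter-stability condition is needed. On lattices of any dimension, and on all hyperfinite families of bounded degree, the same holds outside a set of sensor precisions of measure at most $\varepsilon$ in any prescribed compact range.

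For finite input sets, such controllers are obtained from simulations of isolated clusters and one linear program. Examples show that neither injectivity of the sensors nor the condition on the graph can be dropped. The cluster size is not made explicit.

## 1. Introduction

Safety controllers for large stochastic networks are usually designed in pieces, because centralized synthesis is out of reach. Each subsystem receives an abstraction [LSZ20] or a barrier function [PJP07, ALZ22], and a small-gain condition is used to assemble the pieces. Jahanshahi, Lavaei and Zamani [JLZ21] brought this program to networks of partially observed Markov decision processes (POMDPs). They attach an estimator to every subsystem and propose conditions for finite-horizon safety of the interconnection.

Conditions of this type are only meant to be sufficient. When they fail, one cannot tell whether the specification is infeasible, the certificate is conservative, or local estimation is inherently inadequate. Optimizing over decentralized controllers is no remedy, since that problem is NEXP-hard in general [BGIZ02].

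Local and centralized controllers have been compared under full state observation. Results exist for linear-quadratic problems [SLQ+23, ZM26], for weakly interacting Markov decision processes [ZQX+23], and for finite-horizon problems on sparse graphs [SC26].

Partial observation creates a different obstacle. In $T$ steps, physical influence crosses at most $T$ edges, but *evidence* about a state can come from arbitrarily far away. Rebeschini and van Handel proved that local filters are accurate under weak interaction [RvH15a]. They also showed that conditioning can create long-range dependence among independent states [RvH15b]. Section 7 turns the latter effect into a planar network where centralized control is far safer than cluster control, already for $T=2$.

We prove that this advantage disappears on planar networks of bounded degree once each subsystem has a Gaussian reading of its own state, however noisy. For a fixed horizon and Lipschitz dynamics on compact sets, clusters of bounded size match the best centralized controller, up to any prescribed tolerance in the unsafe fraction and the unsafe sets. The subsystems may be nonlinear, all different and strongly coupled. The comparison has a strong converse: below the threshold, centralized control fails with probability exponentially close to one. We know of no earlier result of this kind for nonlinear, partially observed networks with arbitrary local coupling strength.

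The proof has three parts.

1. The information that the rest of the network holds about a cluster is bounded by the size of the cluster's boundary, under every controller. Local estimators are therefore nearly optimal at most noise levels. The closest precedents are the static results of El Alaoui and Montanari [EM21] and the entropy arguments of [RvH15b].
2. On planar graphs we remove the exceptional noise levels. The idea of comparing a boundary with the square root of a volume comes from the rounding theorem of Aizenman and Wehr [AW90] and from [CCFS86].
3. Good estimates do not directly give a good controller, because a centralized controller may react arbitrarily to small errors. We replace it one time step at a time, backwards, by controllers that sample its inputs from local conditional laws. The strong converse uses conditioning on success, as in parallel repetition [Raz98].

## 2. Preliminaries and Problem Definition

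### 2.1. Notation

We write $\|\cdot\|$, $|\cdot|$ and $\|\cdot\|_F$ for the infinity, Euclidean and Frobenius norms. Relative entropy, mutual information and total variation distance are $D$, $I$ and $\mathrm{TV}$. The 1-Wasserstein distance for $\|\cdot\|$ is $\mathcal W$. We put $x_K=(x_i)_{i\in K}$ and $y({<}k)=(y(0),\dots,y(k-1))$.

Let $G$ be an undirected graph on $V=\{1,\dots,N\}$ with degrees at most $\Delta\ge2$. The ball $B(i,\rho)$ has at most $v_\rho:=\Delta^{\rho+1}$ vertices. The members of a partition $\mathcal P$ of $V$ are called *clusters*, and $\operatorname{cut}(\mathcal P)$ is the number of edges joining different clusters. A ball that meets two clusters contains such an edge, so
$$\#\{i:\ B(i,\rho)\text{ is not contained in one cluster}\}\le v_\rho\operatorname{cut}(\mathcal P).\tag{2.1}$$

### 2.2. Preliminaries

We use the chain rule, data processing and convexity for $D$, and Pinsker's inequality $\mathrm{TV}\le\sqrt{D/2}$. We also use superadditivity: $D(\mu\|\bigotimes_j\nu_j)\ge\sum_jD(\mu_j\|\nu_j)$, where $\mu_j$ are the marginals of $\mu$.

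Let $x$ be a bounded random vector and $\mathcal D$ a sigma-algebra. Let $z(t)=tx+\mathsf B(t)$, where $\mathsf B$ is a Brownian motion independent of $(x,\mathcal D)$. The endpoint $z(t)$ is a sufficient statistic for the path on $[0,t]$. The error $m(t)=\mathbb E|x-\mathbb E[x\mid\mathcal D,z(t)]|^2$ satisfies [GSV05, PP09]
$$I(x;z(t)\mid\mathcal D)=\tfrac12\int_0^tm(t')\,dt',\qquad m'(t)=-\mathbb E\|\operatorname{Cov}(x\mid\mathcal D,z(t))\|_F^2.\tag{2.2}$$

Let $\mathsf N_t$ be the centered Gaussian law on $\mathbb R^d$ with covariance $t^{-1}\mathrm{Id}$. For $t\ge s>0$, direct integration and Pinsker's inequality give
$$\int\Big(\frac{d\mathsf N_t}{d\mathsf N_s}\Big)^2d\mathsf N_s=\Big(1+\frac{(t-s)^2}{s(2t-s)}\Big)^{d/2}\le e^{d(t-s)^2/(2s^2)},\qquad \mathrm{TV}(\mathsf N_s,\mathsf N_t)\le\sqrt d\,\frac{t-s}{s}.\tag{2.3}$$

### 2.3. Interconnected POMDPs

**Definition 2.1.** An interconnected POMDP on $G$, with horizon $T\ge1$ and sensor precision $s>0$, consists of subsystems
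$$\Sigma_i:\begin{cases}x_i(k+1)=f_i\big(x_i(k),u_i(k),w_i(k),\varsigma_{1i}(k)\big),\\ y_i(k)=h_i(x_i(k))+s^{-1/2}\varsigma_{2i}(k).\end{cases}$$
The state set $X_i\subseteq[-1,1]^n$ is compact, and the input set $U_i$ is a Borel space. The internal input $w_i$ lists the states of the neighbors of $i$. The maps $f_i$ and $h_i$ are measurable, with values in $X_i$ and $[-1,1]^n$. The initial states and all noise variables are independent. The $\varsigma_{2i}(k)$ are standard Gaussian, and the other laws are arbitrary.

**Assumption 1.** For some $L\ge1$, each $f_i$ is $L$-Lipschitz in $(x_i,w_i)$ for $\|\cdot\|$, uniformly in its other arguments, and
$$L^{-1}\|x-x'\|\le\|h_i(x)-h_i(x')\|\le L\|x-x'\|\qquad(x,x'\in X_i).$$

The constant $L$ may be arbitrarily large.

**Assumption 2.** For a given positive function $\varphi$ with $\varphi(r)\to0$ as $r\to\infty$, and every integer $r\ge1$, there is a partition with clusters of size at most $r$ and $\operatorname{cut}(\mathcal P)\le\varphi(r)N$.

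Families of graphs with a common $\varphi$ are called *hyperfinite*. For subgraphs of $\mathbb Z^d$, randomly shifted cubes give $\varphi(r)=d/\lfloor r^{1/d}\rfloor$. A planar graph splits into components of size at most $r$ after deleting $O(N/\sqrt r)$ vertices [LT80]. Hence planar graphs satisfy Assumption 2 with
$$\varphi(r)=A/\sqrt r,\tag{2.4}$$
where $A$ depends only on $\Delta$.

Put $\omega_i=(x_i(0),\varsigma_{1i}({<}T))$. Iterating the dynamics gives, for $k\le T$,
$$x_i(k)=\chi_{i,k}(\omega,u),\quad\text{where }\chi_{i,k}\text{ involves only }\omega_j\text{ and }u_j({<}k)\text{ for }j\in B(i,T).\tag{2.5}$$

### 2.4. Problem Definition

In a *centralized controller*, $u(k)$ is any measurable function of $y(0),\dots,y(k)$ and an independent random seed $\xi$.

Fix $\varepsilon\in(0,1)$ and Borel unsafe sets $X_{b_i}\subseteq X_i$. Let $X_{b_i}^\varepsilon$ be the set of states within $\|\cdot\|$-distance $\varepsilon$ of $X_{b_i}$. Define
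$$N_b(k)=\#\{i:x_i(k)\in X_{b_i}\},\qquad N_b^\varepsilon(k)=\#\{i:x_i(k)\in X^\varepsilon_{b_i}\}.$$
The specification at level $\theta$ is $N_b(k)<\theta N$ for all $k\le T$. The level $\theta=1$ corresponds to the unsafe set $\prod_iX_{b_i}$ of [JLZ21].

Let $g_i(x)=\max\{0,1-\operatorname{dist}(x,X_{b_i})/\varepsilon\}$ and $R(k)=\frac1N\sum_ig_i(x_i(k))$. Then $N_b(k)\le NR(k)\le N_b^\varepsilon(k)$. Our benchmark is
$$\theta^*(s)=\inf_{\text{centralized controllers}}\ \max_{0\le k\le T}\mathbb E\,R(k)\in[0,1].$$
It is nonincreasing in $s$, because a controller can add noise to its measurements.

We fix a range $\mathcal I=[s_0,s_1]\subset(0,\infty)$ of precisions. A *constant* depends only on $n,\Delta,L,T,\varphi,\mathcal I,\varepsilon$ and on the tolerances named in the statement. It never depends on $N$ or on the particular network.

## 3. Cluster Controllers and the Safety Threshold

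The *interior* of a cluster $K$ is $K^\circ=\{i\in K:B(i,T)\subseteq K\}$.

**Definition 3.1.** In a *cluster controller* for $\mathcal P$, each $u_K(k)$ is a measurable function of $y_{K^\circ}(0),\dots,y_{K^\circ}(k)$ and a seed of $K$. The seeds are independent. The *local risk* of $K$ is
$$\gamma_K(k)=|K\setminus K^\circ|+\sum_{i\in K^\circ}\mathbb E\,g_i(x_i(k)).$$

Clusters do not communicate. By (2.5), $\gamma_K(k)$ can be evaluated on $K$ in isolation, with the outside states frozen at any values. Local risks compose as follows.

**Proposition 3.2.** Suppose the clusters have size at most $r$ and $\sum_K\gamma_K(k)\le\theta N$ for all $k\le T$. Then, for every $\delta>0$,
$$\mathbb P\big[N_b(k)\ge(\theta+\delta)N\text{ for some }k\le T\big]\le(T+1)e^{-2\delta^2N/r}.$$

Our main theorem says that this simple rule is complete up to the tolerance $\varepsilon$.

**Theorem 3.3.** There are constants $\beta,c>0$ with the following property. For every interconnected POMDP satisfying Assumptions 1 and 2, there is a set $\mathcal E\subseteq\mathcal I$ of Lebesgue measure at most $\varepsilon$ such that both statements below hold for every $s\in\mathcal I\setminus\mathcal E$.

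(a) Every partition with $\operatorname{cut}(\mathcal P)\le\beta N$ admits a cluster controller with
$$\mathbb P\big[N_b(k)\ge(\theta^*(s)+\varepsilon)N\text{ for some }k\le T\big]\le(T+1)e^{-\varepsilon^2N/(2r)},\tag{3.1}$$
where $r$ is the largest cluster size. By Assumption 2, such a partition exists with $r$ bounded by a constant.

(b) Every centralized controller satisfies
$$\mathbb P\big[N_b^\varepsilon(k)\le(\theta^*(s)-\varepsilon)N\text{ for all }k\le T\big]\le e^{-cN}.$$

Under (2.4), and in particular for planar graphs, $\mathcal E$ is empty.

The Appendix contains the proofs for Sections 3 to 6.

**Remark 3.4.** If $h_i$ is only Lipschitz, the enlarged sensor $(h_i(x),\lambda x)$ is bi-Lipschitz for every $\lambda\in(0,1]$. Enlarging a sensor cannot increase $\theta^*$. On planar networks, cluster controllers with an arbitrarily faint extra reading of the state thus come within $\varepsilon$ of the centralized benchmark for the original sensors. The cluster size depends on $\lambda$.

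**Remark 3.5.** The theorem allows an excess of $\varepsilon N$ unsafe subsystems. It does not approximate the optimal probability that every subsystem is safe.

## 4. Accuracy of Local Estimators

In Sections 4 and 5 and in the Appendix we use $h_i(x_i)$ as the state. By Assumption 1, we may then suppose that $h_i$ is the identity and, after enlarging the constant $L$, that $f_i$ and $g_i$ are $L$-Lipschitz.

Let $s\in[s_0/2,s_1]$ and $\bar t=s_1+1$. We realize all precisions together by
$$z_i(k,t)=t\,x_i(k)+\mathsf B_{i,k}(t),\qquad y_i(k)=z_i(k,s)/s,$$
with independent Brownian motions $\mathsf B_{i,k}$. From a measurement of precision $s'$, a subsystem can generate its path on $[0,s']$ using an independent Brownian bridge.

For $S\subseteq V$, an *$S$-advised controller* is a centralized controller that also knows $\omega_S$ from the start. Fix one, operating at precision $s$. For a partition $\mathcal P$, let $S_{\mathcal P}$ be the union of the balls $B(i,T)$ over all non-interior $i$. By (2.1), $|S_{\mathcal P}|\le v_T^2\operatorname{cut}(\mathcal P)$. Set
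$$S'=S\cup S_{\mathcal P},\qquad\mathcal H_k=\sigma\big(\xi,\omega_{S'},y({<}k)\big).$$

**Lemma 4.1.** Let $k\le T$. Given $\mathcal H_k$, the vectors $\omega_{K\setminus S'}$, $K\in\mathcal P$, are independent, and so are the vectors $x_K(k)$. The conditional law of $\omega_{K\setminus S'}$ is a function of $(\omega_{K\cap S'},y_{K^\circ}({<}k),u_K({<}k))$ that does not depend on the controller.

Now fix $k<T$. We compare the information of one cluster with that of the whole network:
$$\mathcal D_K=\sigma\big(y_K({<}k),u_K({<}k)\big),\quad\mathcal F_K^t=\mathcal D_K\vee\sigma\big(z_K(k,[0,t])\big),\quad\mathcal G^t=\mathcal H_k\vee\sigma\big(z(k,[0,t])\big).$$
Only the precision of the current measurement varies with $t$. The two estimation errors are
$$a_K(t)=\mathbb E\big|x_K(k)-\mathbb E[x_K(k)\mid\mathcal F_K^t]\big|^2,\qquad b_K(t)=\mathbb E\big|x_K(k)-\mathbb E[x_K(k)\mid\mathcal G^t]\big|^2.$$
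Put $a_{\mathcal P}=\frac1N\sum_Ka_K$ and $b_{\mathcal P}=\frac1N\sum_Kb_K$. Both are nonincreasing in $t$. Since $\mathcal F_K^t\subseteq\mathcal G^t$,
$$a_{\mathcal P}(t)-b_{\mathcal P}(t)=\frac1N\sum_K\mathbb E\big|\mathbb E[x_K(k)\mid\mathcal G^t]-\mathbb E[x_K(k)\mid\mathcal F_K^t]\big|^2.\tag{4.1}$$

**Lemma 4.2.** There is a constant $C_1$ such that
$$\int_0^{\bar t}\big(a_{\mathcal P}(t)-b_{\mathcal P}(t)\big)\,dt\le C_1\frac{|S|+\operatorname{cut}(\mathcal P)}N.$$

Call $\tau$ *admissible* if $0<\tau\le1$, or if $\tau=0$ and (2.4) holds. The next theorem turns the integral bound into a bound at one precision.

**Theorem 4.3.** For every $\eta>0$ and admissible $\tau$, there are constants $r$ and $\alpha>0$ with the following property. Let $|S|\le\alpha N$, and take any $S$-advised controller at precision $s$ and any $k<T$. Then there are $t\in[s,s+\tau]$ and a partition into connected clusters of size at most $r$ such that
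$$\operatorname{cut}(\mathcal P)\le\eta N,\qquad a_{\mathcal P}(t)-b_{\mathcal P}(t)\le\eta.$$

For control we need joint conditional laws of several states. With Gaussian sensors, conditional means determine them stably.

**Lemma 4.4.** For every $d$ and $\eta>0$ there is a constant $C_2$ with the following property. Let $x$ be a random vector with at most $d$ coordinates, all in $[-1,1]$, and let $\mathcal F\subseteq\mathcal G$ be sigma-algebras. Let $y=x+t^{-1/2}\varsigma$, where $t\in[s_0/2,\bar t\,]$ and $\varsigma$ is standard Gaussian and independent of $(x,\mathcal G)$. Then
$$\mathbb E\,\mathcal W\big(\operatorname{law}(x\mid\mathcal G,y),\operatorname{law}(x\mid\mathcal F,y)\big)\le\eta+C_2\,\mathbb E\big|\mathbb E[x\mid\mathcal G,y]-\mathbb E[x\mid\mathcal F,y]\big|^2.$$

## 5. Compositional Construction of Controllers

Give each subsystem an independent seed. A controller has *radius $\rho$* if $u_i(k)$ depends only on the seeds, and the measurements up to time $k$, of the subsystems in $B(i,\rho)$. Such controllers can imitate any centralized one, even one with sparse advice.

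**Theorem 5.1.** For every $\zeta>0$ and admissible $\tau$, there are constants $\rho$ and $\alpha>0$ with the following property. Let $|S|\le\alpha N$, and let $\pi$ be an $S$-advised controller at precision $s\in[s_0/2,s_1]$. Then some controller $\pi'$ of radius $\rho$, without advice and at precision $s+\tau$, satisfies
$$\frac1N\sum_i\big|\mathbb E_\pi g_i(x_i(l))-\mathbb E_{\pi'}g_i(x_i(l))\big|\le\zeta\qquad(0\le l\le T).$$

The proof uses only that the $g_i$ are $L$-Lipschitz with values in $[0,1]$, so it applies to other such costs as well. Advice is needed for the strong converse, through the next lemma.

**Lemma 5.2.** Let $\mathcal P$ have clusters of size at most $M$. Suppose a centralized controller achieves $\max_{k\le T}R(k)\le\theta$ with probability at least $e^{-cN}$. Then some $S_{\mathcal P}$-advised controller at the same precision achieves
$$\max_{k\le T}\mathbb E\,R(k)\le\theta+|S_{\mathcal P}|/N+\sqrt{cM/2}.$$

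## 6. Computation of Cluster Controllers

Theorem 5.1 starts from a centralized controller, but the designer never has to find one. Suppose that $|U_i|\le m$ for all $i$. Quantize the measurements, and let $\mathcal T_K$ be the finite set of causal look-up tables from the quantized measurements of $K^\circ$ to the inputs of $K$. Write $\gamma_{K,j}(k)$ for the local risk of table $j$. Consider the linear program, over $\theta$ and probability vectors $p_K$,
$$\text{minimize }\theta\quad\text{subject to}\quad\sum_K\sum_{j\in\mathcal T_K}p_{K,j}\,\gamma_{K,j}(k)\le\theta N\quad(0\le k\le T).\tag{6.1}$$
Each cluster then draws its table independently from $p_K$.

**Corollary 6.1.** In the setting of Theorem 3.3(a), let $m$ and $r$ be fixed and let $\delta\in(0,1/2)$. There is a quantizer, independent of $N$, for which (6.1) has $O(N)$ variables and the following holds. Estimate its coefficients from $O(N\log(N/\delta))$ simulations of isolated clusters. With probability at least $1-\delta$ over the simulations, an optimal solution of the estimated program gives a controller satisfying (3.1).

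## 7. Case Studies

We test the two structural assumptions. In both examples the states have coordinates $\pm1$, so all maps are 1-Lipschitz and $g_i$ is the indicator of $X_{b_i}$. Let $p$ be the probability that a standard Gaussian variable exceeds $\sqrt s$. It is the probability of misreading a sign, and it tends to zero as $s\to\infty$. The lower bounds below hold even if each cluster uses all of its own measurements.

### 7.1. Sensors that are not injective

Let $G$ be a square grid and $T=2$. Subsystem $i$ stores a uniform random sign $\sigma_i$, two edge variables, a one-bit clock and a flag. All coordinates except $\sigma_i$ start at $1$. In the first step the clock changes sign, and the edge variables become the products of $\sigma_i$ with the signs of the western and southern neighbors, where these exist. In the second step the flag becomes $u_i(1)\sigma_i$, where $u_i(1)\in\{\pm1\}$.

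A negative flag is unsafe. Sensors read only the edge variables, except that one subsystem $o$ also reads $\sigma_o$. There are no feedback loops between subsystems.

All measurements outside $o$ are invariant under $\sigma\mapsto-\sigma$. Under a cluster controller, each subsystem outside the cluster of $o$ is therefore unsafe at time 2 with probability $1/2$. Thus $\mathbb ER(2)\ge\frac12(1-r/N)$.

A centralized controller does far better, by a standard Peierls argument (compare [RvH15b, AMM+18]). Let $\hat\sigma$ minimize the number of edges on which its product disagrees with the measured sign. Normalize it so that $\hat\sigma_o$ is the measured sign of $\sigma_o$, and apply $u(1)=\hat\sigma$.

Suppose $\hat\sigma_o=\sigma_o$ but $\hat\sigma_i\ne\sigma_i$. The edges on which the products of $\hat\sigma$ and $\sigma$ differ then contain a minimal cut separating $i$ from $o$, say with $\ell$ edges. At least half of these edges were misread, since otherwise flipping one side of the cut would improve $\hat\sigma$. For a given cut this has probability at most $2^\ell p^{\ell/2}$.

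Such a cut misses one of any $\ell+1$ rows and one of any $\ell+1$ columns. It therefore contains an edge within distance $\ell$ of $i$ in the column of $i$, or within distance $\ell$ of $o$ in the row of $o$. There are at most $4\ell$ such edges. A minimal cut is a cycle of the dual graph, and at most $\ell3^\ell$ dual cycles of length $\ell$ use a given edge. Hence, for every grid size,
$$\theta^*(s)\le p+\sum_{\ell\ge1}4\ell^2(6\sqrt p)^\ell,$$
which tends to zero as $s\to\infty$. Theorem 3.3(a) thus fails without the lower bound on $h_i$ in Assumption 1.

### 7.2. Graphs that are not hyperfinite

Take any $G$ and $T=1$. Each subsystem stores a uniform random sign and a flag, initially safe, and measures both. Its input is a guess of all its neighbors' signs, and the flag becomes unsafe if any guess is wrong. Then $\theta^*(s)\le\Delta p$.

Under a cluster controller, every endpoint of a cut edge fails with probability at least $1/2$. There are at least $2\operatorname{cut}(\mathcal P)/\Delta$ such endpoints, so $\mathbb ER(1)\ge\operatorname{cut}(\mathcal P)/(\Delta N)$. Hyperfiniteness is therefore necessary if clusters of bounded size are to be near-optimal, at every tolerance, for all networks on a family of bounded-degree graphs.

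## 8. Conclusions

We showed that, over a fixed horizon and under Assumption 1, compositional synthesis attains the optimal unsafe fraction of a bounded-degree planar network of POMDPs, up to any tolerance in that fraction and in the unsafe sets. The clusters have size independent of the network, whatever the coupling strength. On other hyperfinite families, we proved this outside a small set of precisions.

The proof iterates a compactness argument $T$ times and gives no practical value of the cluster size. Proposition 3.2, however, certifies a cluster controller of any size. We leave open the true dependence of the cluster size on $T$ and $\varepsilon$, and we have not determined whether the exceptional set is needed on three-dimensional lattices.

## 9. Appendix

**Proof (Proposition 3.2).** By (2.5) and induction on time, the inputs of $K$ and the states and measurements of $K^\circ$ are functions of $\omega_K$, the sensor noises of $K$ and the seed of $K$. For fixed $k$, the variables
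$$|K\setminus K^\circ|+\sum_{i\in K^\circ}g_i(x_i(k))\in[0,|K|]$$
are therefore independent. Their means are $\gamma_K(k)$, and their sum is at least $N_b(k)$. Since $\sum_K|K|^2\le rN$, Hoeffding's inequality and a union bound over $k$ give the claim. ∎

**Proof (Lemma 4.1).** The inputs $u({<}k)$ are $\mathcal H_k$-measurable. By Bayes' formula, the conditional law of $\omega_{V\setminus S'}$ has a density with respect to its product prior, proportional to
$$\prod_{l<k}\prod_{i\in V}\exp\Big(-\frac s2\big|y_i(l)-\chi_{i,l}(\omega,u)\big|^2\Big).\tag{9.1}$$
If $i$ is not interior, then $B(i,T)\subseteq S'$. Its factors are then constant in $\omega_{V\setminus S'}$, and $x_i(k)$ is $\mathcal H_k$-measurable. If $i\in K^\circ$, then $\chi_{i,l}$ involves only $\omega_K$ and $u_K$. So (9.1) is a product over clusters with the stated dependence. Given $\mathcal H_k$, the vector $x_K(k)$ is a function of $\omega_{K\setminus S'}$. ∎

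**Proof (Lemma 4.2).** Call $i$ *clean* if $B(i,T)\cap S'=\emptyset$. Clean subsystems are interior, and at most $v_T|S'|$ subsystems are not clean.

Write $z=z(k,\bar t\,)$, and let $P$ be the law of $(\xi,\omega,y({<}k),z)$. Let $Q$ be the corresponding law when the same controller is used, but all sensors that are not clean return noise only. Each removed signal has squared Euclidean norm at most $n$. The chain rule gives
$$D(P\|Q)\le\tfrac12n(ks+\bar t\,)\,v_T|S'|\le\tfrac12nT\bar t\,v_T|S'|.$$

Under $Q$, formula (9.1) contains only clean factors, which do not involve $\omega_{S'}$. Thus the $Q$-conditional law of $z$ given $\mathcal H_k$ is a product $\bigotimes_Kq_K$, where $q_K$ is a function of $(y_K({<}k),u_K({<}k))$. Discard $\omega_{V\setminus S'}$, and apply the chain rule and superadditivity:
$$D(P\|Q)\ge\sum_K\mathbb E_P\,D\big(P(z_K\in\cdot\mid\mathcal H_k)\,\|\,q_K\big)\ge\sum_KI(z_K;\mathcal H_k\mid\mathcal D_K).$$
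The last inequality holds because $q_K$ is $\mathcal D_K$-measurable, and the best such kernel is $P(z_K\in\cdot\mid\mathcal D_K)$.

Given $x_K(k)$, the vector $z_K$ is independent of $\mathcal H_k\supseteq\mathcal D_K$. Therefore
$$I(z_K;\mathcal H_k\mid\mathcal D_K)=I(x_K(k);z_K\mid\mathcal D_K)-I(x_K(k);z_K\mid\mathcal H_k)=\tfrac12\int_0^{\bar t}(a_K-b_K)\,dt.$$
The second equality uses (2.2) and Lemma 4.1: given $\mathcal H_k$, the current measurements of other clusters are independent of $(x_K(k),z_K(k,\cdot))$. Sum over $K$ and use $|S'|\le|S|+v_T^2\operatorname{cut}(\mathcal P)$. ∎

**Proof (Theorem 4.3).** Splitting a cluster into its connected components creates no cut edges.

If $\tau>0$, take $\alpha=\min\{\eta,\eta\tau/(2C_1)\}$ and $r$ with $\varphi(r)\le\alpha$. For the partition from Assumption 2, the integral in Lemma 4.2 is at most $\eta\tau$. Its integrand is nonnegative, so it is at most $\eta$ somewhere in $[s,s+\tau]$.

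Now let $\tau=0$ and assume (2.4). Set $M=6AC_1/\eta$. Integers $q\ge\max\{4,M^2,4A^2/\eta^2\}$ and $J$ will be chosen at the end. Below, $C$ denotes constants that may depend on $M$, but not on $q$ or $J$. Put $r=q^{J+1}$ and $\alpha=A/\sqrt r$.

*Step 1: choice of a scale.* Take partitions from Assumption 2 for the sizes $q,q^2,\dots,q^{J+1}$. Let $\mathcal P_j$ be the common refinement of those for $q^j,\dots,q^{J+1}$, split into connected components. Then $\mathcal P_j$ refines $\mathcal P_{j+1}$, its clusters have size at most $q^j$, and
$$\operatorname{cut}(\mathcal P_j)\le2Aq^{-j/2}N\le\eta N.$$
The numbers $a_{\mathcal P_j}(s)\in[0,n]$ are nonincreasing in $j$. Hence, for some $j\le J$, the partitions $\mathcal P'=\mathcal P_j$ and $\mathcal P=\mathcal P_{j+1}$ satisfy
$$a_{\mathcal P'}(s)-a_{\mathcal P}(s)\le n/J.\tag{9.2}$$
Put $\ell=q^{j+1}$ and $t=s+M/\sqrt\ell\le\bar t$. On $[s,t]$ the integrand of Lemma 4.2 is at least $a_{\mathcal P}(t)-b_{\mathcal P}(s)$, while the whole integral is at most $3AC_1/\sqrt\ell$. Thus
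$$a_{\mathcal P}(t)-b_{\mathcal P}(s)\le\eta/2.\tag{9.3}$$
It remains to show that $a_{\mathcal P}(s)-a_{\mathcal P}(t)\le\eta/2$.

*Step 2: a covariance bound.* Fix $K\in\mathcal P$, and write $d=n|K|$ and $x=x_K(k)$. Let $\mathbb E_s$ and $\mathbb E_t$ be expectations in which the current measurement $y$ of $x$ has precision $s$ and $t$, respectively. The joint law of $x$ and $\mathcal D_K$ is the same in both.

The error $a_K$ is an infimum, over estimators with values in $[-1,1]^d$, of the expectation of a loss in $[0,4d]$. So (2.3) gives
$$a_K(s)-a_K(t')\le4d^{3/2}(t'-s)/s\qquad(t'\ge s).\tag{9.4}$$
Let $\Gamma$ be the conditional covariance of $x$ given $(\mathcal D_K,y)$ at precision $s$. Letting $t'\downarrow s$ and using (2.2), we obtain $\mathbb E_s\|\Gamma\|_F^2\le4d^{3/2}/s$. Hence $\mathbb E_s\|\Gamma\|_F\le Cd^{3/4}$.

*Step 3: change of precision.* Let $m_s$ and $m_t$ be the posterior means of $x$ at the two precisions, regarded as functions of $(\mathcal D_K,y)$. Let $m'$ be the estimator assembled from the precision-$s$ posterior means of the clusters of $\mathcal P'$ inside $K$, each using its own data. Put $\delta_K=\mathbb E_s|m_s-m'|^2$. By orthogonality and (9.2), $\sum_K\delta_K\le nN/J$.

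Each block of $m'$ involves at most $n\ell/q$ coordinates of $y$. Applying the total variation bound in (2.3) block by block,
$$a_K(s)\le\mathbb E_s|x-m'|^2\le\mathbb E_t|x-m'|^2+Cd\,q^{-1/2}.\tag{9.5}$$
Let $e=m_t-m'$, a function of $(\mathcal D_K,y)$ with $|e|^2\le4d$. Since $d(t-s)^2\le nM^2$, the first bound in (2.3) and the Cauchy–Schwarz inequality give
$$\mathbb E_t|x-m'|^2-a_K(t)=\mathbb E_t|e|^2=\mathbb E_t\langle x-m',e\rangle\le C\big(\mathbb E_s\langle x-m',e\rangle^2\big)^{1/2}.$$
Conditioning on $(\mathcal D_K,y)$ at precision $s$,
$$\mathbb E_s\langle x-m',e\rangle^2=\mathbb E_s[e^\top\Gamma e]+\mathbb E_s\langle m_s-m',e\rangle^2\le4d\,(Cd^{3/4}+\delta_K).$$
Together with (9.5), this yields
$$a_K(s)-a_K(t)\le C\big(d\,q^{-1/2}+d^{7/8}+\sqrt{d\,\delta_K}\big).\tag{9.6}$$

*Step 4: summation.* If $d\ge\sqrt\ell$, use (9.6) with $d^{7/8}\le d\,\ell^{-1/16}$. If $d<\sqrt\ell$, then (9.4) gives $a_K(s)-a_K(t)\le Cd\,\ell^{-1/4}$. The dimensions $d$ sum to $nN$, and $\ell\ge q$. By the Cauchy–Schwarz inequality,
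$$a_{\mathcal P}(s)-a_{\mathcal P}(t)\le C\big(q^{-1/16}+J^{-1/2}\big).$$
Choose $q$ and $J$ so that the right side is at most $\eta/2$. With (9.3), we conclude that $a_{\mathcal P}(s)-b_{\mathcal P}(s)\le\eta$. ∎

**Proof (Lemma 4.4).** It suffices to treat each dimension separately. For a law $\mu$ on $[-1,1]^d$, let $p_\mu$ be the density of $\mu*\mathsf N_t$. Let $\mu^y$ be the posterior given the measurement $y$, and let $m_\mu(y)$ be its mean. Define
$$F_1(\mu,\nu,t)=\int|m_\mu(y)-m_\nu(y)|^2p_\mu(y)\,dy,\qquad F_2(\mu,\nu,t)=\int\mathcal W(\mu^y,\nu^y)\,p_\mu(y)\,dy.$$
With the weak topology on laws, the domain of $(\mu,\nu,t)$ is compact. Both functions are continuous, by Bayes' formula and dominated convergence.

Differentiation shows that $m_\mu(y)=y+t^{-1}\nabla\log p_\mu(y)$. If $F_1=0$, the positive densities $p_\mu$ and $p_\nu$ therefore have the same logarithmic gradient, so they coincide. Fourier transforms give $\mu=\nu$, and hence $F_2=0$.

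It follows that $F_1$ is bounded away from zero on the compact set $\{F_2\ge\eta\}$. Since $F_2\le2$, there is $C_2$ with $F_2\le\eta+C_2F_1$ everywhere. Apply this with $\mu=\operatorname{law}(x\mid\mathcal G)$ and $\nu=\operatorname{law}(x\mid\mathcal F)$. Both are $\mathcal G$-measurable, and $y$ has density $p_\mu$ given $\mathcal G$. Taking expectations proves the lemma. ∎

**Proof (Theorem 5.1).** We construct controllers $\pi_T,\dots,\pi_0$ and constants $\rho_T,\dots,\rho_0$. The controller $\pi_k$ follows $\pi$ before time $k$. For $l\ge k$, its input $u_i(l)$ is a function of the following data of the subsystems $j\in B(i,\rho_k)$:

- the records $y_j({<}k)$ and $u_j({<}k)$;
- the paths $z_j(l',[0,s+\tau])$ for $k\le l'\le l$;
- fresh independent seeds attached to $j$ and to these times $l'$.

Start with $\pi_T=\pi$ and $\rho_T=0$. Given $\pi_{k+1}$, we find $\pi_k$ such that
$$\frac1N\sum_i\big|\mathbb E_{\pi_{k+1}}g_i(x_i(l))-\mathbb E_{\pi_k}g_i(x_i(l))\big|\le\zeta/T\qquad(l\le T).\tag{9.7}$$
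Then $\pi'=\pi_0$ proves the theorem, since each subsystem can generate its paths from its own measurements and seed. Only $l>k$ has to be considered in (9.7).

*Step 1: the future is local and Lipschitz.* Put $\bar\rho=T(\rho_{k+1}+1)$ and $W=B(i,\bar\rho)$. After time $k$, dependence under $\pi_{k+1}$ spreads by at most $\rho_{k+1}+1$ edges per step. Hence the conditional expectation of $g_i(x_i(l))$, given the advice and everything up to the choice of $u(k)$, depends only on data in $W$.

The advice includes future process noises of the subsystems in $S$. We therefore restrict attention to indices $i$ with $W\cap S=\emptyset$. For these, all future noises in $W$ are independent of the conditioning, and the conditional expectation has the form
$$\Phi_{i,l}\big(x_W(k),\,H_W,\,u_W(k)\big),\qquad H_W=\big(y_W(0),\dots,y_W(k),\,u_W({<}k)\big).$$
Here $\Phi_{i,l}$ is defined for all arguments by running the later rules of $\pi_{k+1}$ with fresh noises.

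We claim that $\Phi_{i,l}$ is Lipschitz in its first argument. Take two runs with the same records and the same $u(k)$. Let their states at time $k$ agree outside $W$ and differ by at most $\delta$ on $W$. Use the same process noises and seeds.

As long as all measured paths agree, all inputs agree. The states then differ by at most $L^T\delta$, and only on $B(i,\bar\rho+T)$. By Pinsker's inequality, the next measured paths can be coupled to agree except with probability at most $\sqrt{\bar t\,n\,v_{\bar\rho+T}}\,L^T\delta$. The claim follows, with the constant
$$\Lambda=L^{T+1}+TL^T\sqrt{\bar t\,n\,v_{\bar\rho+T}}.$$

*Step 2: replacing the input at time $k$.* Take $C_2$ from Lemma 4.4, for the dimension $nv_{\bar\rho}$ and the tolerance $\zeta/(4T\Lambda)$. Choose $\eta>0$ with
$$\max\{1,\Lambda C_2\}\,v_{\bar\rho}\,\eta\le\zeta/(4T).$$
Theorem 4.3 supplies constants $r_k$ and $\alpha_k$, and we decrease $\alpha_k$ so that $\alpha_k\le\eta$. The constant $\alpha$ in the statement is $\min_k\alpha_k$. Applying Theorem 4.3 to $\pi$ at time $k$ gives a partition $\mathcal P$ and a precision $t\in[s,s+\tau]$.

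Define $\pi_k$ as follows. Before time $k$ it follows $\pi$. At time $k$, each cluster $K$ uses a fresh seed of one of its members to draw its input $\tilde u_K$ from
$$\mathbb P_\pi\big(u_K(k)\in\cdot\mid\mathcal F_K^t\big).$$
Afterwards it uses the rules of $\pi_{k+1}$, with $\tilde u$ in place of $u(k)$. The clusters are connected, so $\rho_k=\rho_{k+1}+r_k$ is a valid radius.

*Step 3: the error.* Call $i$ *good* if $W=B(i,\bar\rho)$ misses $S$ and lies in one cluster $K$. By (2.1) and $|S|\le\eta N$, at most $2v_{\bar\rho}\eta N$ indices are not good. They contribute at most $\zeta/(2T)$ to (9.7).

For good $i$, put $\mu=\operatorname{law}(x_W(k)\mid\mathcal G^t)$ and $\nu=\operatorname{law}(x_W(k)\mid\mathcal F_K^t)$ under $\pi$. The controllers $\pi$, $\pi_{k+1}$ and $\pi_k$ coincide until the input at time $k$ is chosen. Since $t\ge s$, the input $u(k)$ of $\pi$ is $\mathcal G^t$-measurable, and $H_W$ is $\mathcal F_K^t$-measurable. Thus
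$$\mathbb E_{\pi_{k+1}}g_i(x_i(l))=\mathbb E_\pi\int\Phi_{i,l}\big(x,H_W,u_W(k)\big)\,\mu(dx).$$
Given $\mathcal F_K^t$, the input $\tilde u_K$ is independent of $x_W(k)$ and has the same law as $u_K(k)$. Thus
$$\mathbb E_{\pi_k}g_i(x_i(l))=\mathbb E_\pi\int\Phi_{i,l}\big(x,H_W,u_W(k)\big)\,\nu(dx).$$
The two expressions differ by at most $\Lambda\,\mathbb E\,\mathcal W(\mu,\nu)$.

Apply Lemma 4.4 with $y=z_W(k,t)/t$, and with the sigma-algebras obtained from $\mathcal F_K^t$ and $\mathcal G^t$ by omitting the current paths of $W$. By sufficiency of the endpoint, the resulting conditional laws are $\nu$ and $\mu$. The difference is therefore at most
$$\frac\zeta{4T}+\Lambda C_2\sum_{j\in W}\mathbb E\big|\mathbb E[x_j(k)\mid\mathcal G^t]-\mathbb E[x_j(k)\mid\mathcal F_K^t]\big|^2.$$
Each $j$ belongs to at most $v_{\bar\rho}$ of the balls $W$. By (4.1), the good indices contribute at most $\zeta/(4T)+\Lambda C_2v_{\bar\rho}\eta\le\zeta/(2T)$. This proves (9.7). ∎

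**Proof (Lemma 5.2).** Put $S=S_{\mathcal P}$. Let $P$ be the law of $(\xi,\omega,y({<}T))$ under the given controller. Let $\tilde P$ be $P$ conditioned on $\{\max_kR(k)\le\theta\}$, so that $D(\tilde P\|P)\le cN$. Reveal the variables in the order
$$(\xi,\omega_S),\ y(0),\ \dots,\ y(T-1),\ \omega_{V\setminus S}.$$
The ordered record of cluster $K$ is
$$O_K=\big(\omega_{K\cap S},\ y_{K^\circ}(0),u_K(0),\ \dots,\ y_{K^\circ}(T-1),u_K(T-1),\ \omega_{K\setminus S}\big).$$
Each step $j$ of the revelation exposes one non-input entry $Z_{K,j}$ of each record. By Lemma 4.1 and (2.5), the conditional law of $(Z_{K,j})_K$ given the past is a product $\bigotimes_Kp_{K,j}$. The kernel $p_{K,j}$ depends only on the earlier entries of $O_K$, and it is the same for all $S$-advised controllers.

The chain rule, data processing, superadditivity and convexity, in that order, give
$$cN\ge\sum_K\sum_j\mathbb E_{\tilde P}\,D\big(\tilde P(Z_{K,j}\in\cdot\mid\text{earlier entries of }O_K)\,\|\,p_{K,j}\big).\tag{9.8}$$

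Define an $S$-advised controller in which cluster $K$ draws $u_K(k)$, with a fresh seed, from its $\tilde P$-conditional law given the earlier entries of $O_K$. Let $P_K$ be the law of $O_K$ under this controller, and $\tilde P_K$ its law under $\tilde P$. The input kernels of the two laws agree, and the other kernels of $P_K$ are the $p_{K,j}$. So the inner sum in (9.8) equals $D(\tilde P_K\|P_K)$. The inequalities of Pinsker and Cauchy–Schwarz give
$$\sum_K|K|\,\mathrm{TV}(\tilde P_K,P_K)\le\Big(\sum_K|K|^2\Big)^{1/2}\Big(\frac{cN}2\Big)^{1/2}\le N\sqrt{cM/2}.$$
The states of $K^\circ$ are functions of $O_K$, and at most $|S|$ subsystems are not interior. Since $R(k)\le\theta$ almost surely under $\tilde P$, the claim follows. ∎

**Proof (Theorem 3.3).** Put $\zeta=\varepsilon/10$. Take $\tau=0$ under (2.4), and $\tau=\min\{\varepsilon\zeta/2,s_0/2\}$ otherwise. Define
$$\mathcal E=\{s\in\mathcal I:\ \theta^*(s-\tau)-\theta^*(s+\tau)>\zeta\}.$$
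This set is empty if $\tau=0$. In general, $\theta^*$ is nonincreasing with values in $[0,1]$, so $\theta^*(s-\tau)-\theta^*(s+\tau)$ has integral at most $2\tau$ over $\mathcal I$. Hence $\mathcal E$ has measure at most $2\tau/\zeta\le\varepsilon$. Take $\rho$ and $\alpha$ from Theorem 5.1, and fix $s\in\mathcal I\setminus\mathcal E$.

(a) Some centralized controller at precision $s-\tau$ has
$$\max_k\mathbb ER(k)\le\theta^*(s-\tau)+\zeta\le\theta^*(s)+2\zeta.$$
Theorem 5.1, with $S=\emptyset$, gives a controller of radius $\rho$ at precision $s$ with $\max_k\mathbb ER(k)\le\theta^*(s)+3\zeta$.

Put $\beta=\zeta/v_{T(\rho+2)}$, and let $\operatorname{cut}(\mathcal P)\le\beta N$. Let a subsystem $i\in K$ keep its rule if $B(i,\rho+T)\subseteq K$, and let it apply a fixed input otherwise. In the first case $B(i,\rho)\subseteq K^\circ$, so this is a cluster controller.

By induction on $k$, the state $x_i(k)$ is unchanged whenever $B(i,T+k(\rho+1))\subseteq K$. By (2.1), all but at most $\zeta N$ subsystems are therefore interior and have unchanged trajectories. Hence
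$$\sum_K\gamma_K(k)\le(\theta^*(s)+4\zeta)N\qquad(k\le T).\tag{9.9}$$
Proposition 3.2, with $\theta=\theta^*(s)+\varepsilon/2$ and $\delta=\varepsilon/2$, gives (3.1).

(b) Choose $M$ with $v_T^2\varphi(M)\le\min\{\alpha,\zeta\}$, and put $c=2\zeta^2/M$. Suppose the event in (b) has probability greater than $e^{-cN}$. On that event, $\max_kR(k)\le\theta^*(s)-\varepsilon$.

Apply Lemma 5.2 to a partition from Assumption 2 with cluster size at most $M$. We obtain a controller with advice on at most $\alpha N$ subsystems and $\max_k\mathbb ER(k)\le\theta^*(s)-\varepsilon+2\zeta$. Theorem 5.1 removes the advice at precision $s+\tau$, at a cost of $\zeta$. A controller of bounded radius is a special centralized controller, so
$$\theta^*(s+\tau)\le\theta^*(s)-7\zeta\le\theta^*(s-\tau)-7\zeta.$$
This contradicts $s\notin\mathcal E$. ∎

**Proof (Corollary 6.1).** Keep $\zeta=\varepsilon/10$. Quantize each measurement by a fine grid on a large cube, with one extra symbol for the complement. Reconstruct it by drawing a uniform point of its cell, or any fixed point for the extra symbol. The Gaussian densities with mean in $[-1,1]^n$ and precision in $\mathcal I$ are equicontinuous and tight. The grid can thus be chosen so that reconstruction changes each of these laws by at most $\zeta/(3rT)$ in total variation.

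Feed reconstructed measurements to the controller satisfying (9.9). A cluster uses at most $rT$ measurements, so each $\gamma_K(k)$ changes by at most $\zeta|K|/3$. Conditioned on its randomness, the new controller of $K$ is a look-up table. The value of (6.1) is therefore at most $\theta^*(s)+4\zeta+\zeta/3$.

The number of tables per cluster is bounded independently of $N$. By Hoeffding's inequality and a union bound, $O(\log(N/\delta))$ simulations per table estimate all $\gamma_{K,j}(k)$ within $\zeta|K|/3$, with probability at least $1-\delta$. On this event, an optimal solution of the estimated program has true total local risk at most
$$\big(\theta^*(s)+4\zeta+\zeta/3+2\zeta/3\big)N=\big(\theta^*(s)+\varepsilon/2\big)N$$
at every time $k\le T$. Proposition 3.2 gives (3.1). ∎
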